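\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\mbf}{\mathbf{m}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\TV}{\mathtt{TV}}
\newcommand{\KL}{\mathtt{KL}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Cp}{C_{\mathrm{p}}}
\newcommand{\Crob}{C_{\mathrm{rob}}}
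\allowdisplaybreaks

\title{Sharper Guarantees and a Learnability Threshold for\\
Robust Offline Non-Markovian Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust offline reinforcement learning (RL), trajectories logged in a nominal environment are used to learn a policy with nearly optimal worst-case value. For low-rank non-Markovian decision processes, the best known guarantee is that of Huang, Liang and Yang (2024). In three of its four settings it contains a factor that is typically at least exponential in the horizon $H$. We improve this guarantee in all four settings and extend it to every $f$-divergence. We then determine when the exponential factor can be removed. For $\gamma$-observable POMDPs, the sample complexity is polynomial in $H$ if the relative perturbation of each transition is at most a constant multiple of $\gamma$. A lower bound shows that this threshold is sharp up to a constant. On instances with perturbations of size $\zeta$, the best rate with a prefactor polynomial in $H$ is $N^{-1/2+\Theta(\zeta/\gamma)}$ below the threshold, where $N$ is the number of trajectories. Above the threshold, exponentially many trajectories are necessary.
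\end{abstract}

{\small\textbf{\textit{Keywords---}} Robust RL, Offline RL, Predictive State Representations, POMDP, Filter Stability}

\section{Introduction}

A policy learned from logged data is rarely deployed in exactly the environment that produced the log. Distributionally robust RL \citep{iyengar,nilim} accounts for this by evaluating a policy in the worst environment of an \emph{uncertainty set} around the nominal one. Its statistical theory is well developed for Markov decision processes (MDPs). Much less is known when the next observation depends on the whole history.

\citet{hly24} initiated the study of this case. They considered $\Tc$-type sets, which constrain each transition, and $\Pc$-type sets, which constrain the law of the whole observation sequence. Each is defined by total variation (TV) distance or by KL divergence, with radius $\xi$. For a $\gamma$-well-conditioned predictive state representation (PSR) of rank $r$, their main theorem bounds the suboptimality by a constant times
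\begin{equation}\label{eq:old}
F\cdot\frac{H^2Q_A\sqrt{rd\beta}}{\iota\gamma^2}\Big(\sqrt r+\frac{Q_A\sqrt H}{\gamma}\Big)\sqrt{\frac{\Cp}{N}} .
\end{equation}
The parameters are defined in Sections~\ref{sec:pre} and~\ref{sec:psr}, and the factor $F$ is listed in Table~\ref{tab}. To our knowledge this is still the best guarantee for the problem.

Two difficulties remain. (i) For $\Tc$-type sets, $F$ contains the wellness condition number $C_B$, a worst-case likelihood ratio of whole trajectories. At a fixed radius it is exponential in $H$, even for a sequence of fair coin flips. (ii) For KL sets, $F$ is exponential in the inverse of an optimal dual variable. In the $\Pc$-type case this makes $F$ doubly exponential in $H$ (Remark~\ref{rem:size}). This leads to the following question.

\medskip
\emph{Q: Which of these factors are inherent, and when can a robust non-Markovian policy be learned from \textbf{polynomially many} trajectories at a radius that \textbf{does not shrink with the horizon}?}
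\medskip

\textbf{Our contributions.} We answer this question with two upper bounds and a lower bound.
\begin{itemize}
\item \textbf{A sharper theorem for low-rank models.} Theorem~\ref{thm:psr} replaces the quantity multiplying $F$ in \eqref{eq:old} by
\[
\epsilon_N=\frac{30H^2}{\gamma}\sqrt{\frac{rQ_A\beta \Cp}{\iota N}},
\]
which is smaller by a factor of order at least $\gamma^{-2}\sqrt{HdQ_A^3/\iota}$. It also removes the dual variable from the $\Tc$-type bound, admits moments of the likelihood ratio in place of its maximum, and covers every $f$-divergence.

\item \textbf{Polynomial sample complexity for observable POMDPs.} Theorem~\ref{thm:pomdp} eliminates $C_B$ when the nominal model is a $\gamma$-observable POMDP and the relative one-step perturbation is $O(\gamma)$. The proof rests on a new contraction inequality for the Bayes filter, which remains valid when an adversary tilts the observations.

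\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that the threshold and the loss in the exponent of $N$ in Theorem~\ref{thm:pomdp} are optimal up to constants. So is the exponential growth rate in $H$ given by Theorem~\ref{thm:psr} for $\Tc$-type sets.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Uncertainty set & Factor $F$ in \eqref{eq:old} & Suboptimality proved here\\
\midrule
$\Pc$-type, TV & $1$ & $\epsilon_N$\\
$\Pc$-type, KL & $e^{1/\eta^*}$ & $\min\{e^{1/\eta^*},p_0^{-H}\}\,\epsilon_N$\\
$\Tc$-type, TV & $C_B$ & $\min\{C_B\epsilon_N,\ e^{(k-1)H\kappa_k^2/2}\epsilon_N^{1-1/k}\}$\\
$\Tc$-type, KL & $C_B\max\{e^\xi/\xi,\lambda^*e^{1/\lambda^*}\}$ & as in the previous row\\
\midrule
$\Tc$-type, POMDP, $\kappa_k\le\gamma/(8k)$ & as above & $\mathrm{poly}\cdot N^{-(1-1/k)/2}$\\
\bottomrule
\end{tabular}
\caption{Comparison with \citet{hly24}. Here $\eta^*$ and $\lambda^*$ are lower bounds on dual variables, $p_0$ is the smallest nonzero transition probability, $k\ge2$ is arbitrary, and $\kappa_k$ is defined in \eqref{eq:kappa}.}
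\label{tab}
\end{table}

\section{Related Work}

\textbf{Offline RL.} Pessimism over a likelihood confidence set, with coverage measured through feature covariances, was developed for MDPs by \citet{uehara}. \citet{hly23} gave the first offline guarantee for PSRs, and \citet{zhangjiang} used coverage of beliefs for policy evaluation in POMDPs. These works do not consider robustness.

\textbf{Robust RL.} The algorithm we analyze is the doubly pessimistic one of \citet{blanchet}, who also measured coverage under the perturbed models. \citet{hly24} used it for nominal models without structure. Nearly optimal bounds for robust MDPs with KL sets appear in \citet{shichi} and \citet{wang26}. \citet{duchi} showed that robustness can slow the rate below $N^{-1/2}$ in a single step, because of the shape of $f$. The slowdown in our lower bound has a different cause, since all its one-step likelihood ratios are bounded. Work on robust POMDPs such as \citet{osogami} and \citet{kraske} takes the nominal model as known.

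\textbf{Non-Markovian RL.} Our likelihood analysis and our telescoping of PSR errors follow \citet{liu} and \citet{chen}. The stepwise maximal coupling in Lemma~\ref{lem:sim} is familiar from adapted optimal transport \citep{eckstein}. We use it as a channel between uncertainty sets.

\textbf{Filter stability.} \citet{evendar} introduced observability to control misspecified filters. \citet{golowich} proved that it implies exponential forgetting at rate $\Omega(\gamma^4)$, and we borrow their idea of contracting a fractional power of a discrepancy. Exterior products of beliefs were used by \citet{atar}. \citet{dobson} recently obtained planning algorithms under observability without using filter stability. In these works the observations follow the true model, whereas here an adversary perturbs them.

\section{Preliminaries}\label{sec:pre}

\textbf{Notations.} For nonnegative vectors $p,q$, let $\TV(p,q)=\frac12\|p-q\|_1$ and $\hel(p,q)=\|\sqrt p-\sqrt q\|_2$. We write $x_+=\max\{x,0\}$, and $\Sigma^+$ is the pseudo-inverse of $\Sigma$. A star marks a quantity of the nominal model $\theta^*$. Norms of a likelihood ratio are infinite when absolute continuity fails.

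\subsection{Non-Markovian Decision Processes}

The observation space $\Oc$ and the action space $\Ac$ are finite. A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, with $\tau_0$ empty, and a future is $\omega_h=(o_{h+1},a_{h+1},\dots,o_H,a_H)$. A \emph{model} $\theta$ specifies a law $\Tc^\theta(\cdot|\tau_h)$ of $o_{h+1}$ for every $\tau_h$ with $h<H$. The first observation is fixed, so we regard its space as a singleton. For a model $\theta$ and a history-dependent randomized policy $\pi$, put
\[
\Pc^\theta(\tau_h)=\prod_{j<h}\Tc^\theta(o_{j+1}|\tau_j),\qquad
\pi(\tau_h)=\prod_{j\le h}\pi(a_j|\tau_{j-1},o_j),\qquad
\Db^\pi_\theta(\tau_h)=\Pc^\theta(\tau_h)\pi(\tau_h).
\]
The conditional versions $\Pc^\theta(\cdot|\tau_h)$ and $\pi(\cdot|\tau_h)$ are the products of the factors that follow $\tau_h$. We write $\Eb^\pi_\theta$ for expectation under the trajectory law $\Db^\pi_\theta$, and $\Pc^\theta_\abf$ for the law of the observations under a fixed action sequence $\abf\in\Ac^{H-1}$. The reward $R(\tau_H)\in[0,1]$ is known, and $V^\pi_\theta=\Eb^\pi_\theta R$.

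\subsection{Robust RL}

Let $\mathtt D_f$ be the $f$-divergence of a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$. Examples are TV, KL and $\chi^2$. The two types of uncertainty sets of radius $\xi>0$ are
\begin{align*}
B_\Tc(\theta)&=\{\vartheta:\ \mathtt D_f(\Tc^\vartheta(\cdot|\tau_h),\Tc^\theta(\cdot|\tau_h))\le\xi\ \text{ for all }h,\tau_h\},\\
B_\Pc(\theta)&=\{\vartheta:\ \mathtt D_f(\Pc^\vartheta_\abf,\Pc^\theta_\abf)\le\xi\ \text{ for all }\abf\},
\end{align*}
where $\vartheta$ ranges over all models. For either type, the robust value is $V^\pi_{B(\theta)}=\min_{\vartheta\in B(\theta)}V^\pi_\vartheta$.

The learner knows a class $\Theta$ containing $\theta^*$. It receives $N$ independent trajectories $\tau_H^1,\dots,\tau_H^N$ from $\Db^\rho_{\theta^*}$, where $\rho$ is a behavior policy, and outputs a policy $\hat\pi$. We bound
\[
\Gap(\pi)=V^\pi_{B(\theta^*)}-V^{\hat\pi}_{B(\theta^*)}
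\]
for every comparator $\pi$, and in particular for an optimal robust policy $\pi^*$.

\subsection{Low-rank Non-Markovian Decision Processes}

A \emph{test} at step $h$ is a prefix of a future $\omega_h$, possibly all of it. Fix sets $\Qc_h$ of at most $d$ \emph{core tests}, none a prefix of another, with $\Qc_H$ consisting of the empty test. Let $Q_A$ be the largest number of distinct action sequences in any $\Qc_h$. The \emph{prediction feature} of a history is $\bar\psi^\theta(\tau_h)=(\Pc^\theta(\qbf|\tau_h))_{\qbf\in\Qc_h}$. Section~\ref{sec:psr} uses the structural assumption of \citet{hly24}.

\begin{assumption}[$\gamma$-well-conditioned PSRs]\label{as:psr}
Let $\gamma\in(0,1]$. For each $\theta\in\Theta$ there are vectors $\mbf^\theta(\omega_h)$ with $\Pc^\theta(\omega_h|\tau_h)=\mbf^\theta(\omega_h)^\top\bar\psi^\theta(\tau_h)$ whenever $\Pc^\theta(\tau_h)>0$. At each step, the features of these histories span a space of dimension at most $r$. Moreover, for all $h,\pi,\tau_h$ and $x$,
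\[
\sum_{\omega_h}\pi(\omega_h|\tau_h)\,|\mbf^\theta(\omega_h)^\top x|\le\|x\|_1/\gamma .
\]
\end{assumption}

\section{Robust Offline RL with Low-rank Nominal Model}\label{sec:psr}

\subsection{Algorithm Design}

\textbf{Model estimation.} Let $\mathcal N$ be the least size of a family of functions $U\ge0$ on trajectories, each with $\|U\|_1\le1+1/N$, such that every $\Db^\rho_\theta$ with $\theta\in\Theta$ lies pointwise below one of them. This is at most the bracketing number used in \eqref{eq:old}. Put $\beta=\log(2e\mathcal N/\delta)$ and
\[
\ell(\theta)=\sum_{n=1}^N\log\Pc^\theta(\tau^n_H),\qquad
\Cc=\Big\{\theta\in\Theta:\ \ell(\theta)\ge\sup_{\theta'\in\Theta}\ell(\theta')-\beta\Big\}.
\]

\textbf{Robust policy planning.} The output is
\begin{equation}\label{eq:alg}
\hat\pi\in\arg\max_\pi\ \inf_{\theta\in\Cc}V^\pi_{B(\theta)} .
\end{equation}
Our improvements are statistical. The bound \eqref{eq:old} concerns a bonus-based algorithm that avoids the optimization over $\Cc$, and we make no computational claim for \eqref{eq:alg}.

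\subsection{Theoretical Guarantee}

\textbf{Coverage.} The type-I concentrability coefficient $\Cp(\pi|\rho)$ of \citet{hly24} is the least $C$ such that
\[
\Eb^\pi_{\theta^*}[\bar\psi^*(\tau_h)\bar\psi^*(\tau_h)^\top]\preceq C\,\Eb^\rho_{\theta^*}[\bar\psi^*(\tau_h)\bar\psi^*(\tau_h)^\top]\qquad(0\le h<H).
\]
The case $h=0$ gives $\Cp\ge1$. Let $\iota$ be the minimum of $\rho(\qbf|\tau_{h-1})$ over all $h$, $\tau_{h-1}$ and $\qbf\in\Qc_{h-1}\cup(\Oc\times\Ac\times\Qc_h)$.\footnote{The statement of \eqref{eq:old} in \citet{hly24} mentions only the core action sequences. Its proof invokes lemmas of \citet{hly23}, whose exploration set also contains each core sequence preceded by one arbitrary action. We use this meaning of $\iota$ in both bounds.}

\textbf{Wellness conditions.} For $k\in(1,\infty]$, define
\begin{equation}\label{eq:kappa}
C_k(\pi)=\sup_{\theta\in\Theta}\Big\|\frac{\Db^\pi_{\vartheta(\theta,\pi)}}{\Db^\pi_\theta}\Big\|_{L^k(\Db^\pi_\theta)},\qquad
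\kappa_k=\sup_{\theta\in\Theta,\ \vartheta\in B_\Tc(\theta),\ \tau}\Big\|\frac{\Tc^\vartheta(\cdot|\tau)}{\Tc^\theta(\cdot|\tau)}-1\Big\|_{L^k(\Tc^\theta(\cdot|\tau))},
\end{equation}
where $\vartheta(\theta,\pi)$ is a fixed minimizer of $V^\pi_\vartheta$ over $B(\theta)$. We also use three quantities that are uniform over $\theta\in\Theta$.
\begin{itemize}
\item $C_B$ is the supremum of $\Pc^\vartheta(\tau_h)/\Pc^\theta(\tau_h)$ over $\vartheta\in B_\Tc(\theta)$ and all histories.
\item $p_0$ is the infimum of the nonzero transition probabilities.
\item $\eta^*\ge0$ is a lower bound on the optimal Lagrange multipliers $(\eta_\abf)$ of the KL constraints in the convex program defining $V^\pi_{B_\Pc(\theta)}$.
\end{itemize}
None of these is assumed to be finite or positive. The algorithm behind \eqref{eq:old} takes $C_B$ or $\eta^*$ as an input. Given the same input, we delete from $\Theta$ the models that violate it, so uniformity over $\Theta$ costs nothing in the comparison.

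The number $\kappa_k$ involves a single step. For $\chi^2$ sets, $\kappa_2\le\sqrt\xi$. For KL sets, Pinsker's inequality gives $\kappa_k\le\sqrt{\xi/2}/p_0$. For TV sets with positive transition probabilities, $\kappa_k\le\xi/p_0$.

\begin{theorem}\label{thm:psr}
Suppose Assumption~\ref{as:psr} holds, and let
\[
\epsilon_N=\frac{30H^2}{\gamma}\sqrt{\frac{rQ_A\beta\,\Cp(\pi|\rho)}{\iota N}} .
\]
With probability at least $1-\delta$, the policy \eqref{eq:alg} satisfies the following for every $\pi$.
\begin{enumerate}
\item[(i)] Either type, any $f$-divergence, any $k\in(1,\infty]$: $\ \Gap(\pi)\le C_k(\pi)\,\epsilon_N^{1-1/k}$.
\item[(ii)] $\Pc$-type, TV distance: $\ \Gap(\pi)\le\epsilon_N$.
\item[(iii)] $\Pc$-type, KL divergence: $\ \Gap(\pi)\le\min\{e^{1/\eta^*},p_0^{-H}\}\,\epsilon_N$.
\item[(iv)] $\Tc$-type, any $f$-divergence, any $k\in[2,\infty)$: $\ \Gap(\pi)\le\min\{C_B\,\epsilon_N,\ e^{(k-1)H\kappa_k^2/2}\epsilon_N^{1-1/k}\}$.
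\end{enumerate}
\end{theorem}

\begin{remark}[Size of the earlier factors]\label{rem:size}
If $|\Oc|\ge2$, every history has a next observation of probability at most $1/2$. Raising its probability at each step gives $C_B\ge(1+2\xi)^{H-1}$ for TV sets with $\xi\le1/2$. Since $\KL\le\chi^2$, it also gives $C_B\ge(1+\sqrt\xi)^{H-1}$ for KL sets with $\xi\le1$ and no deterministic transition. At KL radius $\xi=1/H$, for instance, $C_B=e^{\Omega(\sqrt H)}$, while the second prefactor in (iv) is at most $e^{(k-1)/(4p_0^2)}$.

For $\Pc$-type KL sets, evaluating the Lagrangian at the center gives $0\le V^\pi_{B(\theta)}\le1-\xi\sum_\abf\eta_\abf$. Hence $e^{1/\eta^*}\ge\exp(\xi|\Ac|^{H-1})$, whereas $p_0^{-H}$ is singly exponential.
\end{remark}

\begin{remark}[Dual forms]
The two $\Pc$-type dual formulas printed in \citet{hly24} perturb only the last observation, and they fail for $H\ge3$. With one action, $H=3$ and $R=o_2$ a fair bit, both return $1/2$, although the robust value is smaller. For this reason we define $\eta^*$ through the multipliers of the original program, and we prove (ii) without duality.
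\end{remark}

\begin{remark}[General nominal models]\label{rem:general}
Without Assumption~\ref{as:psr}, Theorem~\ref{thm:psr} holds with $\epsilon_N=6\sqrt{H\,C(\pi|\rho)\beta/N}$, where $C(\pi|\rho)=\sum_h\Eb^\rho_{\theta^*}[(\Db^\pi_{\theta^*}(\tau_h)/\Db^\rho_{\theta^*}(\tau_h))^2]$ is the type-II coefficient. This improves the second theorem of \citet{hly24} by $\sqrt H$ and removes its dual factor for $\Tc$-type sets.
\end{remark}

\emph{Proof sketch of Theorem~\ref{thm:psr}.} There are three steps. (i) \textbf{MLE guarantee.} Each $\theta\in\Cc$ is close to $\theta^*$ in Hellinger distance under $\rho$. (ii) \textbf{Change of policy.} The error that $\theta$ makes at one step is a seminorm of the true prediction feature, so coverage transfers it from $\rho$ to $\pi$. (iii) \textbf{Simulation by data processing.} We build a causal channel that turns $\theta$ into $\theta^*$ and rarely alters an observation. The same channel maps $B(\theta)$ into $B(\theta^*)$. The robust value therefore changes by at most the probability of an alteration under a worst-case model. The details are in Appendix~\ref{app:psr}.

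\section{Robust Offline RL with Observable Nominal Model}\label{sec:pomdp}

We now show that the exponential factor for $\Tc$-type sets disappears when each observation is more informative than the perturbation applied to it.

\subsection{Theoretical Guarantee}

\textbf{Observable POMDPs.} A POMDP $\theta$ has at most $S$ hidden states at each step, and column-stochastic emission and transition matrices $\Ob^\theta_h$ and $\Tb^\theta_{h,a}$. Since $o_1$ is fixed, we take a single hidden state at step $1$. The \emph{belief} $b^\theta(\tau_h)$ is the law of the hidden state at step $h+1$ given $\tau_h$. After an impossible observation it is reset arbitrarily. Omitting step indices, for all $\tau,o,a$ we have
\begin{equation}\label{eq:filter}
\Tc^\theta(\cdot|\tau)=\Ob^\theta b^\theta(\tau),\qquad
\Tc^\theta(o|\tau)\,b^\theta(\tau,o,a)=M^\theta_{o,a}b^\theta(\tau),\qquad
M^\theta_{o,a}=\Tb^\theta_a\,\mathrm{diag}(\Ob^\theta(o|\cdot)).
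\end{equation}

\begin{assumption}[$\gamma$-observability]\label{as:obs}
Every $\theta\in\Theta$ is a POMDP with $\|\Ob^\theta_hx\|_1\ge\gamma\|x\|_1$ for all $h$ and $x$.
\end{assumption}

No mixing of the hidden chain is required. Rounding all matrix entries upward shows that $\log\mathcal N=O(H(S^2|\Ac|+S|\Oc|)\log(HS|\Oc|N))$. The core tests are single observations, so in this section $\iota=\min_{\tau,o,a}\rho(a|\tau,o)$.

\textbf{Robust coverage.} Let $\Sigma_h=\Eb^\rho_{\theta^*}[b^*(\tau_h)b^*(\tau_h)^\top]$. Define $\Crob(\pi|\rho)$ as the least $C$ such that
\[
\Eb^\pi_\vartheta[b^*(\tau_h)b^*(\tau_h)^\top]\preceq C\,\Sigma_h\qquad\text{for all }\vartheta\in B_\Tc(\theta^*)\text{ and }h<H .
\]
This is the type-I coefficient with histories drawn from a perturbed model. It is at most $C_B\Cp$. It is also at most $1/\min_h\lambda_{\min}(\Sigma_h)$, whatever the radius, because $\|b^*\|_2\le1$.

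\begin{theorem}\label{thm:pomdp}
Suppose Assumption~\ref{as:obs} holds and the uncertainty set is $\Tc$-type, for any $f$-divergence. Let $k\in[2,\infty)$ satisfy $\kappa_k\le\gamma/(8k)$. With probability at least $1-\delta$, the policy \eqref{eq:alg} satisfies, for every $\pi$,
\[
\Gap(\pi)\le3H\min\Big\{H,\frac{8k}{\gamma^2}\Big\}\left(\frac{24}{\gamma}\sqrt{\frac{S\beta\,\Crob(\pi|\rho)}{\iota N}}\right)^{1-1/k}.
\]
\end{theorem}

The condition on the radius does not involve $H$. For $\chi^2$ sets it holds with $k=2$ whenever $\xi\le\gamma^2/256$, with no lower bound on any probability. If all emission probabilities are at least $p_0$, it holds for TV sets with $\xi\le p_0\gamma/(8k)$ and for KL sets with $\xi\le p_0^2\gamma^2/(32k^2)$. At such a fixed radius, the sample size required by \eqref{eq:old} is exponential in $H$, while that required by Theorem~\ref{thm:pomdp} is polynomial.

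\emph{Proof sketch of Theorem~\ref{thm:pomdp}.} (i) \textbf{Aligning the models.} Regressing $b^\theta$ on $b^*$ under $\rho$ gives a signed vector $u(\tau)$ that nearly predicts as $\theta^*$ does and nearly follows the filter of $\theta$. (ii) \textbf{Contraction.} A power of the Gini mean difference of $u/b^\theta$ contracts at each step, even under the adversary. (iii) \textbf{Summation.} Local errors therefore add over time instead of multiplying. See Appendix~\ref{app:pomdp}.

\subsection{Lower Bound}

Consider a $\Tc$-type set of radius $\xi\le1/8$. Define the perturbation size $\zeta=\xi$ for TV, and $\zeta=\sqrt\xi/3$ for KL and $\chi^2$.

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1/5]$, $N\ge1$ and $H\ge2\gamma^{-2}\log(144N)$. There are a reward, a behavior policy with $\iota=1/6$, and two POMDPs with two states, two observations and two actions, with the following properties. Both satisfy Assumptions~\ref{as:psr} and~\ref{as:obs}, their emission probabilities lie in $[2/5,3/5]$, and $\Cp\le\Crob\le487$ for every policy. For every algorithm, on one of the two models, with probability at least $1/4$,
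\[
\Gap(\pi^*)\ge\frac{\gamma}{96}\,N^{-\frac12(1-\zeta/\gamma)_+}.
\]
\end{theorem}

Models with emission probabilities in $[2/5,3/5]$ have $\kappa_k\le6\zeta$. On such models the three theorems compare as follows.
\begin{itemize}
\item \textbf{Below the threshold.} If $\zeta\le\gamma/96$, Theorem~\ref{thm:pomdp} with $k=\gamma/(48\zeta)$ gives the rate $N^{-\frac12(1-48\zeta/\gamma)}$, up to logarithms. Theorem~\ref{thm:lower} needs only $H=O(\gamma^{-2}\log N)$. Hence no bound polynomial in $H$ has an exponent better than $\frac12(1-\zeta/\gamma)$. In particular, $\mathrm{poly}(H)/\sqrt N$ is impossible.
\item \textbf{Above the threshold.} If $\zeta\ge\gamma$, any accuracy better than $\gamma/96$ requires $N>e^{\gamma^2H/2}/144$.
\item \textbf{Exponential growth rate.} Taking $\gamma=\zeta$ shows that a factor $e^{\Omega(\zeta^2H)}$ in the sample complexity is unavoidable for well-conditioned PSRs. Theorem~\ref{thm:psr}(iv) with $k=2$ attains $e^{O(\zeta^2H)}$, whereas $C_B=e^{\Omega(\zeta H)}$.
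\end{itemize}

\section{Conclusion}

We sharpened the guarantee for robust offline RL in low-rank non-Markovian processes and extended it to all $f$-divergences. For observable POMDPs we located, up to a constant, the perturbation size at which the sample complexity changes from polynomial to exponential in the horizon. We do not claim that the polynomial factors are optimal. It remains open whether Theorem~\ref{thm:pomdp} extends to all PSRs whose core tests are single observations.

\newpage
\appendix
\noindent{\LARGE\bf Appendices}

\section{Technical Lemmas}

This appendix compares robust values at different centers, bounds the wellness numbers, and proves the contraction inequality.

\subsection{Simulation Lemmas for Robust Values}

For a model $\theta$, define
\[
\Delta^\pi(\theta)=\sum_{h<H}\Eb^\pi_{\theta^*}\TV\big(\Tc^\theta(\cdot|\tau_h),\Tc^*(\cdot|\tau_h)\big),\qquad
\sigma(\tau_h)=\prod_{j<h}\min\Big\{1,\frac{\Tc^*(o_{j+1}|\tau_j)}{\Tc^\theta(o_{j+1}|\tau_j)}\Big\},
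\]
where a minimum with zero denominator equals $1$. For laws $p,q$ on $\Oc$, let $\mathsf K_{p,q}$ be the channel that keeps its input $o$ with probability $\min\{1,q(o)/p(o)\}$, and otherwise outputs a draw from the normalization of $(q-p)_+$. Then $\mathsf K_{p,q}\,p=q$.

\begin{lemma}\label{lem:sim}
For either type of set, any $f$, and any $\vartheta\in B(\theta)$,
\[
V^\pi_{B(\theta^*)}-V^\pi_\vartheta\le\Eb^\pi_\vartheta[1-\sigma(\tau_H)].
\]
Consequently, $V^\pi_{B(\theta^*)}-V^\pi_{B(\theta)}\le C_k(\pi)\,\Delta^\pi(\theta)^{1-1/k}$ for all $\theta\in\Theta$ and $k\in(1,\infty]$.
\end{lemma}

\begin{proof}
Consider an environment that keeps a hidden history $\tilde\tau_h$ with the same actions as the visible history $\tau_h$. At each step it draws $\tilde o_{h+1}\sim\Tc^\vartheta(\cdot|\tilde\tau_h)$. It obtains $o_{h+1}$ by passing $\tilde o_{h+1}$ through $\mathsf K_{p,q}$, where $p=\Tc^\theta(\cdot|\tilde\tau_h)$ and $q=\Tc^*(\cdot|\tau_h)$. Actions depend only on the visible history, so the law of $o_{h+1}$ given $\tau_h$ does not depend on the policy. These laws define a model $\vartheta'$, which we complete by $\Tc^*$ at unreachable histories. We claim that $\vartheta'\in B(\theta^*)$.

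For a $\Tc$-type set, the law of $o_{h+1}$ given $(\tilde\tau_h,\tau_h)$ is $\mathsf K_{p,q}\Tc^\vartheta(\cdot|\tilde\tau_h)$. By data processing, it lies in the ball of radius $\xi$ around $\mathsf K_{p,q}\,p=q$. The ball is convex, so it also contains the average over $\tilde\tau_h$.

For a $\Pc$-type set, fix $\abf$. The map from $\tilde o_{1:H}$ to $o_{1:H}$ is a channel that does not depend on $\vartheta$, and it sends $\Pc^\vartheta_\abf$ to $\Pc^{\vartheta'}_\abf$. When $\vartheta=\theta$, the law of $o_{h+1}$ given both histories is $q$. So the channel sends $\Pc^\theta_\abf$ to $\Pc^*_\abf$, and data processing proves the claim.

Counting only the runs in which every input is kept gives $\Db^\pi_{\vartheta'}\ge\sigma\Db^\pi_\vartheta$. Since $0\le R\le1$,
\[
V^\pi_{\vartheta'}-V^\pi_\vartheta\le\sum_{\tau_H}(\Db^\pi_{\vartheta'}-\sigma\Db^\pi_\vartheta)R\le\Eb^\pi_\vartheta[1-\sigma].
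\]
This proves the first statement. For $\vartheta=\vartheta(\theta,\pi)$, H\"older's inequality and $0\le1-\sigma\le1$ bound the right side by $C_k(\pi)(\Eb^\pi_\theta[1-\sigma])^{1-1/k}$. Finally, telescoping gives
\[
\Eb^\pi_\theta[1-\sigma]=\sum_{h<H}\sum_{\tau_h}\sigma(\tau_h)\Db^\pi_\theta(\tau_h)\,\TV\big(\Tc^\theta(\cdot|\tau_h),\Tc^*(\cdot|\tau_h)\big)\le\Delta^\pi(\theta),
\]
because $\sigma\Db^\pi_\theta\le\Db^\pi_{\theta^*}$.
\end{proof}

\begin{lemma}\label{lem:ptv}
For $\Pc$-type TV sets, $V^\pi_{B(\theta^*)}-V^\pi_{B(\theta)}\le\Delta^\pi(\theta)$.
\end{lemma}

\begin{proof}
Let $\theta_h$ use $\Tc^*$ after histories of length less than $h$, and $\Tc^\theta$ after the others. Then $\theta_0=\theta$ and $\theta_H=\theta^*$. It suffices to bound $V^\pi_{B(\theta_{h+1})}-V^\pi_{B(\theta_h)}$ by the $h$-th term of $\Delta^\pi(\theta)$. Write $P=\Pc^{\theta_h}$, $P'=\Pc^{\theta_{h+1}}$ and $Q=\Pc^\vartheta$, where $\vartheta$ is a worst-case model in $B(\theta_h)$.

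Fix $\tau=\tau_h$ and consider its children $u=(\tau,o)$. On trajectories through $u$ we have $P=P(u)Z_u$ and $P'=P'(u)Z_u$, where $Z_u$ is the product of the later transitions of $\theta$. Call $u$ a \emph{donor} if $P'(u)<P(u)$, and a \emph{recipient} if $P'(u)>P(u)$. For a donor, put
\[
t_u=1-\frac{P'(u)}{P(u)},\qquad m_u=t_u\min\{P(u),Q(u)\},\qquad t'_u=\frac{m_u}{Q(u)}\le t_u,
\]
with $0/0=0$. Summing over donors, let
\[
E_\tau=\sum_ut_uP(u)=\Pc^*(\tau)\,\TV\big(\Tc^\theta(\cdot|\tau),\Tc^*(\cdot|\tau)\big),\qquad M_\tau=\sum_um_u\le E_\tau .
\]
Define $Q'=(1-t'_u)Q$ below a donor, $Q'=Q+\frac{M_\tau}{E_\tau}(P'(u)-P(u))Z_u$ below a recipient, and $Q'=Q$ elsewhere. The mass of each $\tau$ is unchanged. Below each $u$, the function $Q'$ is a nonnegative combination of two causal continuations, with coefficients that depend only on $u$. Hence $Q'=\Pc^{\vartheta'}$ for some model $\vartheta'$.

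Fix an action sequence. The TV distance between $P$ and $Q$ is the sum of $(P-Q)_+$ over observation sequences. Below a donor, $(P'-Q')_+\le(1-t_u)(P-Q)_+$. There the sum decreases by at least $t_u(P(u)-Q(u))_+=t_uP(u)-m_u$, which totals $E_\tau-M_\tau$ over the donors of $\tau$. Below the recipients of $\tau$, the sum increases by at most $(1-M_\tau/E_\tau)E_\tau=E_\tau-M_\tau$. The distance does not increase, so $\vartheta'\in B(\theta_{h+1})$.

The mass added below $\tau$ is $M_\tau$. Thus $V^\pi_{\vartheta'}-V^\pi_\vartheta\le\sum_\tau\pi(\tau)E_\tau$, as required.
\end{proof}

\subsection{Bounds on the Wellness Numbers}

\begin{lemma}\label{lem:well}
(a) For $\Tc$-type sets, $C_\infty(\pi)\le C_B$, and $C_k(\pi)\le e^{(k-1)H\kappa_k^2/2}$ for $2\le k<\infty$.
(b) For $\Pc$-type KL sets, $C_\infty(\pi)\le\min\{e^{1/\eta^*},p_0^{-H}\}$.
\end{lemma}

\begin{proof}
(a) The first bound holds by definition. For the second, write a one-step likelihood ratio as $1+Z$, so that $\Eb Z=0$ and $\|Z\|_k\le\kappa_k$. The function $\phi(t)=\|1+tZ\|_k^2$ has $\phi'(0)=0$. On $[0,1)$, H\"older's inequality gives
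\[
\phi''(t)\le2(k-1)\|1+tZ\|_k^{2-k}\,\Eb[(1+tZ)^{k-2}Z^2]\le2(k-1)\kappa_k^2 .
\]
Hence $\|1+Z\|_k^2\le1+(k-1)\kappa_k^2$, a known inequality \citep{rio}. Apply it conditionally at each step.

(b) Finite KL divergence forces absolute continuity, and every possible trajectory has $\Pc^\theta(\tau_H)\ge p_0^H$. This gives the second bound.

For the first, suppose $\eta^*>0$. Let $\eta_h$ be the sum of $\eta_\abf$ over the sequences $\abf$ that extend the actions of $\tau_h$. Along any trajectory, $\eta_1\ge\dots\ge\eta_{H-1}\ge\eta^*$. A worst-case model minimizes the Lagrangian. By the chain rule, and up to an additive constant, this is
\[
\sum_{\tau_H}\Pc^\vartheta(\tau_H)\pi(\tau_H)R(\tau_H)+\sum_{h=1}^{H-1}\sum_{\tau_h}\Pc^\vartheta(\tau_h)\,\eta_h\,\KL\big(\Tc^\vartheta(\cdot|\tau_h),\Tc^\theta(\cdot|\tau_h)\big).
\]
Minimize by backward induction. The costs-to-go are $W_H=\pi(\tau_H)R(\tau_H)$ and
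\[
W_h(\tau_h)=-\eta_h\log\Eb_{o\sim\Tc^\theta(\cdot|\tau_h)}\exp\Big(-\sum_aW_{h+1}(\tau_h,o,a)/\eta_h\Big)\in[0,\pi(\tau_h)].
\]
At every history it can reach, a minimizer must use the Gibbs kernel
\[
\log\frac{\Tc^\vartheta(o|\tau_h)}{\Tc^\theta(o|\tau_h)}=\frac{W_h(\tau_h)-\sum_aW_{h+1}(\tau_h,o,a)}{\eta_h}.
\]
The log likelihood ratio of a trajectory is therefore at most $\sum_{h=1}^{H-1}(W_h-W_{h+1})/\eta_h$. Since $W_h\in[0,1]$ and $1/\eta_h$ is nondecreasing, summation by parts bounds this by $1/\eta_{H-1}\le1/\eta^*$.
\end{proof}

\subsection{Belief Contraction under Perturbed Observations}

For a real vector $u$ and a nonzero vector $v\ge0$, define
\[
G(u,v)=\frac1{\|v\|_1}\sum_{i<j}|u_iv_j-u_jv_i|,
\]
and set $G(u,0)=0$. We use three properties.
\begin{enumerate}
\item[(G1)] $G$ is a seminorm in $u$, is invariant under positive scaling of $v$, and satisfies $G(u,v)\le\|u\|_1$.
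\item[(G2)] $G(\Tb u,\Tb v)\le G(u,v)$ for column-stochastic $\Tb$. Indeed, $\|\Tb v\|_1=\|v\|_1$, and the map $X\mapsto\Tb X\Tb^\top$ does not increase the entrywise $\ell_1$ norm of $X=uv^\top-vu^\top$.
\item[(G3)] If $u$ and $v$ both sum to one, then $\|u-v\|_1\le2G(u,v)$, because $u_i-v_i=\sum_j(u_iv_j-u_jv_i)$.
\end{enumerate}

\begin{lemma}\label{lem:contract}
Let $\Ob$ be column-stochastic, with $\|\Ob x\|_1\ge\gamma\|x\|_1$ for all $x$ that sum to zero. Let $v$ be a probability vector and $u$ a real vector. Put $p=\Ob v$, $D_o=\mathrm{diag}(\Ob(o|\cdot))$ and $g(o)=G(D_ou,D_ov)$.

(a) We have $\sum_og(o)\le G(u,v)$ and $\sum_o\sqrt{p(o)g(o)}\le(1-\gamma^2/8)\sqrt{G(u,v)}$.

(b) Let $k\ge2$ and $\alpha=1-1/k$. If $w\ge0$ satisfies $\Eb_pw=1$ and $\|w-1\|_{L^k(p)}\le\gamma/(8k)$, then
\[
\sum_ow(o)\,p(o)^{1/k}g(o)^\alpha\le\Big(1-\frac{\gamma^2}{8k}\Big)G(u,v)^\alpha .
\]
\end{lemma}

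\begin{proof}
(a) We may assume $v>0$. Indeed, $G(u,v)$ and the terms with $p(o)>0$ are continuous in $v$, and the remaining terms vanish. Discard observations with $p(o)=0$. If $G(u,v)=0$, then $u$ is proportional to $v$ and $g=0$. Otherwise scale $u$ so that $G(u,v)=1$.

\emph{Step 1: level sets.} Put $l_i=u_i/v_i$, $A_t=\{i:l_i>t\}$, $a_t=v(A_t)$ and $c_t=1-a_t$. For any $x\ge0$,
\begin{equation}\label{eq:layer}
\sum_{i<j}x_ix_j|u_iv_j-u_jv_i|=\int\Big(\sum_{i\in A_t}x_iv_i\Big)\Big(\sum_{j\notin A_t}x_jv_j\Big)dt .
\end{equation}
Taking $x=\mathbf 1$ shows that $\nu(dt)=a_tc_t\,dt$ is a probability measure. When $a_tc_t>0$, let $y_t=v(\cdot|A_t)-v(\cdot|A_t^c)$ and $z_t=\Ob y_t$. Then $\|z_t\|_1\ge2\gamma$, and
\[
\Ob v(\cdot|A_t)=p+c_tz_t,\qquad \Ob v(\cdot|A_t^c)=p-a_tz_t .
\]
Taking $x=\Ob(o|\cdot)$ in \eqref{eq:layer} gives $pg=\Eb_\nu[(p+c_tz_t)(p-a_tz_t)]$ coordinatewise. Equivalently,
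\begin{equation}\label{eq:g}
g=p+\Ob y-J,\qquad y=\Eb_\nu[(c_t-a_t)y_t],\qquad J=\Eb_\nu[a_tc_tz_t^2]/p\ge0 .
\end{equation}
Since $y$ sums to zero, $\sum_og(o)=1-\|J\|_1\le1$.

\emph{Step 2: one of $J$ and $y$ is large.} Let $m=\Eb_\nu[4a_tc_t]\in[0,1]$. By Cauchy--Schwarz, $\sum_oz_t(o)^2/p(o)\ge\|z_t\|_1^2\ge4\gamma^2$. Hence $\|J\|_1\ge\gamma^2m$.

Next, partition $[0,1]$ into intervals of lengths $v_i$, in increasing order of $l_i$. Let $\varphi_i\in[0,1]$ be the average of $(2x-1)^2$ over the $i$-th interval. The average of this function over an end segment of length $a$ is $\frac43a^2-2a+1$. Therefore
\[
\varphi^\top y_t=\tfrac43(a_t^2-c_t^2)-2(a_t-c_t)=\tfrac23(c_t-a_t),\qquad
\varphi^\top y=\tfrac23\Eb_\nu(c_t-a_t)^2=\tfrac23(1-m).
\]
As $y$ sums to zero, $\varphi^\top y\le\frac12\|y\|_1$. By \eqref{eq:g},
\[
\sum_o(p-g)_+\ge\sum_o(-\Ob y)_+=\tfrac12\|\Ob y\|_1\ge\tfrac23\gamma(1-m).
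\]

\emph{Step 3: conclusion.} Extend $g$ to a probability vector $\bar g$ by giving mass $\|J\|_1$ to a new symbol, on which $p$ vanishes. Let
\[
\Lambda=\hel^2(p,\bar g)=2-2\sum_o\sqrt{p(o)g(o)} .
\]
The new symbol gives $\Lambda\ge\gamma^2m$. Also $\Lambda\ge\TV(p,\bar g)^2\ge\frac49\gamma^2(1-m)^2$. Using the first bound if $m\ge1/4$ and the second otherwise, we obtain $\Lambda\ge\gamma^2/4$. This proves (a).

(b) By (a), we may again assume $G(u,v)=1$. Then $\Lambda=2-2\sum\sqrt{pg}$ satisfies $\Lambda\ge\gamma^2/4$ and $\Lambda\ge\hel^2(p,g)$. The weighted AM--GM inequality gives
\[
\sum p^{1/k}g^\alpha=\sum(\sqrt{pg})^{2/k}g^{1-2/k}\le\frac2k\sum\sqrt{pg}+1-\frac2k=1-\frac\Lambda k .
\]
For $s\in[0,1]$, let $x_s=(1-s)\sqrt p+s\sqrt g$, so that $\|x_s\|_2\le1$. Coordinatewise,
\[
g^\alpha-p^\alpha=2\alpha\int_0^1x_s^{2\alpha-1}(\sqrt g-\sqrt p)\,ds .
\]
By H\"older's inequality, the integrand has $\ell_{1/\alpha}$ norm at most $\|x_s\|_2^{2\alpha-1}\hel(p,g)\le\sqrt\Lambda$. Since $\sum(w-1)p=0$, a second application of H\"older's inequality yields
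\[
\sum(w-1)p^{1/k}g^\alpha=\sum(w-1)p^{1/k}(g^\alpha-p^\alpha)\le\frac{\gamma}{8k}\cdot2\sqrt\Lambda\le\frac{\Lambda}{2k}.
\]
The two estimates add up to at most $1-\Lambda/(2k)\le1-\gamma^2/(8k)$.
\end{proof}

\begin{remark}
Part (a) also sharpens ordinary filter stability. Run one filter from the true prior and another from the uniform prior, and let $b_t,b'_t$ be their beliefs after $t$ observations. If $P,P'$ are the corresponding trajectory laws, iterating (a) and (G2) gives $\sum\sqrt{PP'\,G(b_t,b'_t)}\le(1-\gamma^2/8)^t$. Since $P'\ge P/S$ and $G(b_t,b'_t)\le1$, (G3) gives $\Eb\|b_t-b'_t\|_1\le2\sqrt S\,(1-\gamma^2/8)^t$. The exponential rate in \citet{golowich} is of order $\gamma^4$.
\end{remark}

\section{MLE Analysis}

The following argument is standard. We include it to fix the constants.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, we have $\theta^*\in\Cc$, and every $\theta\in\Cc$ satisfies $\hel_\theta:=\hel(\Db^\rho_\theta,\Db^\rho_{\theta^*})\le3\sqrt{\beta/N}$. On this event, for every $\pi$,
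\begin{equation}\label{eq:pess}
\Gap(\pi)\le\sup_{\theta\in\Cc}\big(V^\pi_{B(\theta^*)}-V^\pi_{B(\theta)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $D=\Db^\rho_{\theta^*}$. For each of the $\mathcal N$ functions $U$, let $L_U=\sum_n\log(U/D)(\tau^n_H)$. Then $\Eb e^{L_U}\le e$, and
\[
\Eb e^{L_U/2}=\Big(\sum\sqrt{UD}\Big)^N\le\exp\Big(\frac12-\frac N2\hel^2(U,D)\Big).
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$, every $U$ satisfies
\[
L_U\le\beta\qquad\text{and}\qquad L_U\le2\beta-N\hel^2(U,D).
\]
The first inequality gives $\theta^*\in\Cc$. If $\theta\in\Cc$ and $U\ge\Db^\rho_\theta$, then $L_U\ge-\beta$, so $\hel^2(U,D)\le3\beta/N$. Also $\hel^2(U,\Db^\rho_\theta)\le\|U-\Db^\rho_\theta\|_1\le1/N$. The triangle inequality now bounds $\hel_\theta$. Finally, \eqref{eq:pess} follows from
\[
V^{\hat\pi}_{B(\theta^*)}\ge\inf_{\theta\in\Cc}V^{\hat\pi}_{B(\theta)}\ge\inf_{\theta\in\Cc}V^\pi_{B(\theta)}.\qedhere
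\]
\end{proof}

\section{Proof of Theorem~\ref{thm:psr}}\label{app:psr}

We first transfer the estimation error from $\rho$ to $\pi$.

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:psr}, every $\theta\in\Theta$ satisfies
\[
\|\Db^\pi_\theta-\Db^\pi_{\theta^*}\|_1\le\frac{10H}{\gamma}\sqrt{\frac{rQ_A\Cp(\pi|\rho)}{\iota}}\ \hel_\theta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: telescoping.} For a real function $x$ on the tests at step $h-1$, define
\[
(L_hx)(o,a,\omega_h)=\mbf^\theta(\omega_h)^\top\big(x(o,a,\qbf)\big)_{\qbf\in\Qc_h}-\mbf^\theta(o,a,\omega_h)^\top\big(x(\qbf)\big)_{\qbf\in\Qc_{h-1}} .
\]
Let $F_h(x)=\max_{\pi'}\sum_{\omega_{h-1}}\pi'(\omega_{h-1})|(L_hx)(\omega_{h-1})|$, where $\pi'$ ranges over policies for steps $h,\dots,H$. This is a seminorm. By Assumption~\ref{as:psr},
\begin{equation}\label{eq:F}
\gamma F_h(x)\le\sum_o\max_a\sum_{\qbf\in\Qc_h}|x(o,a,\qbf)|+\sum_{\qbf\in\Qc_{h-1}}|x(\qbf)| .
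\end{equation}
Put $p_\tau=\Pc^*(\cdot|\tau)$ and $Y_h(\tau_H)=\Pc^*(\tau_h)\,\mbf^\theta(\omega_h)^\top\bar\psi^*(\tau_h)$. Then $Y_H=\Pc^*$, and
\[
Y_h-Y_{h-1}=\Pc^*(\tau_{h-1})\,(L_hp_{\tau_{h-1}})(\omega_{h-1}).
\]
Since $\Pc^\theta=\mbf^\theta(\omega_0)^\top\bar\psi^\theta(\tau_0)$, it follows that
\begin{equation}\label{eq:tele}
\|\Db^\pi_\theta-\Db^\pi_{\theta^*}\|_1\le\frac1\gamma\|\bar\psi^\theta(\tau_0)-\bar\psi^*(\tau_0)\|_1+\sum_{h=1}^H\Eb^\pi_{\theta^*}F_h(p_{\tau_{h-1}}).
\end{equation}

\emph{Step 2: the error under $\rho$.} Fix $\tau=\tau_{h-1}$. Let $q_\tau=\Pc^\theta(\cdot|\tau)$ if $\Pc^\theta(\tau)>0$, and $q_\tau=0$ otherwise. Both terms of $L_hq_\tau$ equal $q_\tau(o,a,\omega_h)$, so $F_h(p_\tau)=F_h(p_\tau-q_\tau)$.

After choosing the maximizing actions, each sum in \eqref{eq:F} runs over a set of tests with three properties. The tests are disjoint events, each has $\rho(\cdot|\tau)\ge\iota$, and their total mass under $p_\tau$ or $q_\tau$ is at most $Q_A$. Let $\hel(\tau)$ be the Hellinger distance between $\rho(\cdot|\tau)p_\tau$ and $\rho(\cdot|\tau)q_\tau$ on complete futures. By Lemma~\ref{lem:aux}(a) and data processing, each sum for $x=p_\tau-q_\tau$ is at most $2\sqrt{Q_A/\iota}\,\hel(\tau)$. Lemma~\ref{lem:aux}(b) then gives
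\[
\big(\Eb^\rho_{\theta^*}F_h(p_\tau)^2\big)^{1/2}\le\frac8\gamma\sqrt{Q_A/\iota}\ \hel_\theta .
\]
The same argument bounds the first term of \eqref{eq:tele} by $\frac2\gamma\sqrt{Q_A/\iota}\,\hel_\theta$.

\emph{Step 3: the error under $\pi$.} On reachable histories, $p_\tau$ is a fixed linear function of $\bar\psi^*(\tau)$. Lemma~\ref{lem:extra} with $z=\bar\psi^*$ gives $p_\tau=\Eb_{\bar\tau}[K(\tau,\bar\tau)p_{\bar\tau}]$ whenever $\Db^\pi_{\theta^*}(\tau)>0$. Since $F_h$ is a seminorm, Cauchy--Schwarz gives
\[
\Eb^\pi_{\theta^*}F_h(p_\tau)\le\sqrt{r\Cp}\,\big(\Eb^\rho_{\theta^*}F_h(p_\tau)^2\big)^{1/2}.
\]
Substitute into \eqref{eq:tele}, and use $r\Cp\ge1$ and $2+8H\le10H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psr} and Remark~\ref{rem:general}]
Work on the event of Lemma~\ref{lem:mle}, and let $\theta\in\Cc$. By Lemmas~\ref{lem:aux}(b) and~\ref{lem:transfer},
\[
\Delta^\pi(\theta)\le H\|\Db^\pi_\theta-\Db^\pi_{\theta^*}\|_1\le\epsilon_N .
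\]
In view of \eqref{eq:pess}, part (i) follows from Lemma~\ref{lem:sim} and part (ii) from Lemma~\ref{lem:ptv}. Parts (iii) and (iv) follow from (i) and Lemma~\ref{lem:well}.

For the remark, let $c_h$ be the $h$-th summand of $C(\pi|\rho)$. By Cauchy--Schwarz and Lemma~\ref{lem:aux}, the $h$-th term of $\Delta^\pi(\theta)$ is at most $2\sqrt{c_h}\,\hel_\theta$. Thus $\Delta^\pi(\theta)\le6\sqrt{H\,C(\pi|\rho)\beta/N}$, and the rest of the proof is unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:pomdp}}\label{app:pomdp}

Work on the event of Lemma~\ref{lem:mle}. Fix $\theta\in\Cc$, a policy $\pi$ with $\Crob<\infty$, and a worst-case model $\vartheta\in B_\Tc(\theta)$. Put
\[
\alpha=1-\frac1k,\qquad L=\min\Big\{H,\frac{8k}{\gamma^2}\Big\},\qquad
\varepsilon=\frac{8\hel_\theta}{\gamma}\sqrt{\frac{S\Crob}{\iota}} .
\]
By Lemma~\ref{lem:mle}, it suffices to prove $V^\pi_{B(\theta^*)}-V^\pi_\vartheta\le3HL\varepsilon^\alpha$.

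At a history $\tau$, write $p=\Tc^\theta(\cdot|\tau)$, $p^*=\Tc^*(\cdot|\tau)$ and $\Tc^\vartheta(\cdot|\tau)=wp$. Then $\|w\|_{L^k(p)}\le1+\kappa_k\le17/16$.

\emph{Step 1: the unaltered trajectories.} Let $\mu=\sigma\Db^\pi_\vartheta$. It has mass at most one at each step, and
\[
\mu(\tau,o,a)=\mu(\tau)\,w(o)\min\{p(o),p^*(o)\}\,\pi(a|\tau,o).
\]
Lemma~\ref{lem:sim}, telescoping and H\"older's inequality give
\begin{equation}\label{eq:loss}
V^\pi_{B(\theta^*)}-V^\pi_\vartheta\le\sum_{h<H}\sum_{\tau_h}\mu(\tau_h)\sum_ow(o)\,(p-p^*)_+(o)
\le\frac{17}{16}\sum_{h<H}\sum_{\tau_h}\mu(\tau_h)\,\TV(p,p^*)^\alpha .
\end{equation}

The model with transitions $\mathsf K_{p,p^*}(wp)$ lies in $B_\Tc(\theta^*)$ by data processing, and its law under $\pi$ dominates $\mu$. It remains in $B_\Tc(\theta^*)$ if its transitions from some step onward are replaced by $\Tc^*$. Let $K$ and $n$ be as in Lemma~\ref{lem:extra} with $z=b^*$. Applying that lemma to these models gives
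\begin{equation}\label{eq:cover}
\sum_{\tau_h}\mu(\tau_h)n(\tau_h)\le\sqrt{S\Crob},\qquad
\sum_{\tau_h,o,a}\mu(\tau_h)p^*(o)\pi(a|\tau_h,o)\,n(\tau_h,o,a)\le\sqrt{S\Crob},
\end{equation}
for $h\le H-1$ and $h\le H-2$ respectively. It also gives $b^*(\tau)=\Eb_{\bar\tau}[K(\tau,\bar\tau)b^*(\bar\tau)]$ at every history of positive weight in these sums. Only such histories contribute below.

\emph{Step 2: aligning the models.} Define
\[
u(\tau)=\Eb_{\bar\tau}[K(\tau,\bar\tau)\,b^\theta(\bar\tau)].
\]
Summing the coordinates in the identity for $b^*(\tau)$ gives $\Eb_{\bar\tau}K(\tau,\bar\tau)=1$. Hence $u(\tau)$ sums to one. Define the local errors
\[
e_1(\tau)=\|\Ob^\theta u(\tau)-\Tc^*(\cdot|\tau)\|_1,\qquad
e_2(\tau,o,a)=\|p^*(o)u(\tau,o,a)-M^\theta_{o,a}u(\tau)\|_1,
\]
and let $e_2(\tau)=\sum_{o,a}\pi(a|\tau,o)\,e_2(\tau,o,a)$.

By \eqref{eq:filter}, the one-step and two-step predictions of each model are linear in its belief. Therefore
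\begin{align*}
\Ob^\theta u(\tau)-\Tc^*(\cdot|\tau)&=\Eb_{\bar\tau}\big[K(\tau,\bar\tau)(\Tc^\theta-\Tc^*)(\cdot|\bar\tau)\big],\\
X_{o,a}:=\Ob^\theta M^\theta_{o,a}u(\tau)-\Pc^*(o,a,\cdot|\tau)&=\Eb_{\bar\tau}\big[K(\tau,\bar\tau)(\Pc^\theta-\Pc^*)(o,a,\cdot|\bar\tau)\big].
\end{align*}
Apply Cauchy--Schwarz over $\bar\tau$, and then Lemma~\ref{lem:aux}. In the second line, apply part (a) of that lemma to the laws of $(o,a,o')$ with $a\sim\pi(\cdot|\tau,o)$, and use $\pi(a|\tau,o)\le\rho(a|\bar\tau,o)/\iota$ inside the Hellinger distance. This gives
\[
e_1(\tau)\le4\hel_\theta\,n(\tau),\qquad
\sum_{o,a}\pi(a|\tau,o)\|X_{o,a}\|_1\le4\hel_\theta\,n(\tau)/\sqrt\iota .
\]
By observability, $\gamma\,e_2(\tau,o,a)\le p^*(o)\,e_1(\tau,o,a)+\|X_{o,a}\|_1$. Together with \eqref{eq:cover}, this shows that $\sum_{\tau_h}\mu(\tau_h)e_i(\tau_h)\le\varepsilon$ for $i=1,2$. Jensen's inequality then yields
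\begin{equation}\label{eq:local}
\sum_{\tau_h}\mu(\tau_h)\,e_i(\tau_h)^\alpha\le\varepsilon^\alpha\qquad(i=1,2).
\end{equation}

\emph{Step 3: contraction.} Let $G(\tau)=G(u(\tau),b^\theta(\tau))$ and $\Phi_h=\sum_{\tau_h}\mu(\tau_h)G(\tau_h)^\alpha$. There is only one state at step $1$, so $\Phi_0=0$.

Fix $\tau=\tau_h$ with $h\le H-2$. Let $g$ be as in Lemma~\ref{lem:contract} for the pair $(u(\tau),b^\theta(\tau))$. If $p(o)>0$, then \eqref{eq:filter}, (G1) and (G2) give
\[
p^*(o)\,G(\tau,o,a)=G\big(p^*(o)u(\tau,o,a),\,M^\theta_{o,a}b^\theta(\tau)\big)\le g(o)+e_2(\tau,o,a).
\]
Since $\min\{p,p^*\}\le p^{1/k}(p^*)^\alpha$, we obtain
\[
\min\{p(o),p^*(o)\}\,G(\tau,o,a)^\alpha\le p(o)^{1/k}\big(g(o)^\alpha+e_2(\tau,o,a)^\alpha\big).
\]
Multiply by $w(o)\pi(a|\tau,o)$ and sum over $o,a$. By Lemma~\ref{lem:contract}(b), the first term contributes at most $(1-\frac{\gamma^2}{8k})G(\tau)^\alpha$. By H\"older's inequality, the second contributes at most $\frac{17}{16}e_2(\tau)^\alpha$. With \eqref{eq:local}, this gives
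\[
\Phi_{h+1}\le\Big(1-\frac{\gamma^2}{8k}\Big)\Phi_h+\frac{17}{16}\varepsilon^\alpha,\qquad\text{and hence}\qquad
\Phi_h\le\frac{17}{16}L\varepsilon^\alpha\quad(h<H).
\]

\emph{Step 4: summation.} By (G3), $\TV(p,p^*)\le G(\tau)+e_1(\tau)$. Thus \eqref{eq:loss} is at most
\[
\frac{17}{16}H\Big(\frac{17}{16}L+1\Big)\varepsilon^\alpha\le3HL\varepsilon^\alpha ,
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Put
\[
q=\frac1{3\sqrt N},\quad t=\min\{1,\zeta/\gamma\},\quad
m=\lceil\gamma^{-2}\log(4/q)\rceil,\quad n=H-m-1,\quad\Gamma=\frac{\gamma q^{1-t}}{16}.
\]
The hypothesis says $H\ge4\gamma^{-2}\log(4/q)$. Since $\gamma^{-2}\ge25$, it implies $n\ge2m+4\log(24/q)$.

\emph{Step 1: the models.} States and observations are bits. At each step $h\ge2$, the observation equals the state with probability $(1+\gamma)/2$. The inverse of this emission matrix has $\ell_1$ operator norm $1/\gamma$. This gives Assumption~\ref{as:obs}, and also Assumption~\ref{as:psr} with single observations as core tests.

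There are two actions. At steps $1,\dots,n$, \textsf{reset} makes the next state uniform, while \textsf{push} keeps state $0$ and makes state $1$ uniform. At step $1$ both act as if the current state were uniform. After step $n$ the state never changes. This defines $\theta_0$. The model $\theta_1$ differs only in that, at the end of the transition at step $n$, state $0$ flips to $1$ with probability $q$. The behavior policy plays \textsf{push} independently with probability $1/6$.

Let $b_h$ be the probability of state $1$ at step $h+1$ given $\tau_h$. An observation multiplies this probability by a factor in $[2/3,3/2]$. Up to step $n$, and before the flip, \textsf{push} halves it and \textsf{reset} sets it to $1/2$.

\emph{Step 2: coverage.} Let $1\le h\le n$ and consider $b_h$ before the flip. Under $\rho$ it equals $1/2$ with probability at least $5/6$, and it is at most $3/10$ with probability at least $5/36$. Hence its variance is at least $\frac56\cdot\frac5{36}\cdot\frac1{25}=\frac1{216}$. The flip multiplies the variance by $(1-q)^2\ge4/9$, and afterwards $b_h$ is a martingale. So $\mathrm{Var}(b_h)\ge1/486$ for all $1\le h<H$. Every belief $z=(1-b,b)$ therefore satisfies
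\[
z^\top\Sigma_h^{-1}z=1+\frac{(b-\Eb b_h)^2}{\mathrm{Var}(b_h)}\le487 .
\]
This gives $\Cp\le\Crob\le487$.

\emph{Step 3: the data do not separate the models.} In $\theta_0$, if $a_{1:n}$ ends with exactly $j$ pushes, then $b_n\ge3^{-j}/2$. Thus $\Eb^\rho_{\theta_0}[1/b_n]\le\sum_{j\ge0}2\cdot3^j6^{-j}=4$. The two models give the same law to $\tau_n$. They also give the same law to the future, given $\tau_n$ and the state at step $n+1$. Hence
\[
\KL(\Db^\rho_{\theta_1},\Db^\rho_{\theta_0})\le\Eb^\rho_{\theta_0}\,\chi^2\big(\mathrm{Ber}(b_n+q(1-b_n)),\mathrm{Ber}(b_n)\big)\le4q^2 .
\]
By Pinsker's inequality, the two laws of the dataset are within TV distance $\sqrt{2Nq^2}<1/2$.

\emph{Step 4: the reward.} For $x\in[2/5,3/5]$, the one-step ball around $\mathrm{Ber}(x)$ contains every law within TV distance $\zeta$, and only laws within distance $1/4$. For KL and $\chi^2$ this follows from $2\TV^2\le\KL\le\chi^2\le\frac{25}{6}\TV^2$.

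At belief $b$, the nominal probability of observing $0$ is $x_0-\gamma b$, where $x_0=(1+\gamma)/2$. Let $\phi(b)$ be the least probability of observing $0$ in the corresponding ball. Then $\phi(0)\ge x_0-1/4\ge x_0/2$, and
\begin{equation}\label{eq:phi}
\phi(0)-3\gamma b\le\phi(b)\le\phi(0)-\gamma b/2 .
\end{equation}
Both inequalities follow from data processing. For the upper bound, use the channel that changes $0$ to $1$ with probability $\gamma b/x_0$. For the lower bound, use the channel that changes $1$ to $0$ with probability $\gamma b/(1-x_0+\gamma b)\le3\gamma b$.

Let $R=c:=\phi(0)-3\Gamma$ if $a_1=\textsf{reset}$. Let $R=\mathbf 1\{o_H=0\}$ if $a_1=\dots=a_n=\textsf{push}$. Let $R=0$ otherwise. Note that $\phi(0)\ge1/4>4\Gamma$.

\emph{Step 5: pushing is better in $\theta_0$.} After $n$ pushes, every observation sequence gives
\[
b_{H-1}\le(3/4)^n(3/2)^m\le q/24 .
\]
By \eqref{eq:phi}, always pushing has robust value at least $\phi(0)-\gamma q/8\ge c+\Gamma$.

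\emph{Step 6: resetting is better in $\theta_1$.} Condition on any $\tau_n$, and note that $b:=b_n\ge q$. Let $P_i$ be the law of the next $m$ observations in state $i$, and let $P=bP_1+(1-b)P_0$. Then $b_{H-1}=bP_1/P$.

Let the adversary draw each of these $m$ observations from the nominal conditional law with probability $1-t$, and from the emission law of state $1$ with probability $t$. This changes each transition by at most $t\gamma\le\zeta$ in TV distance, so it is allowed. By the AM--GM inequality at each step, the resulting law satisfies $Q\ge P^{1-t}P_1^t$. Therefore
\[
\Eb_Q\,b_{H-1}\ge b\,\Eb_{P_1}(P_1/P)^t=b^{1-t}\,\Eb_{P_1}b_{H-1}^{\,t}\ge q^{1-t}\,\Eb_{P_1}b_{H-1}\ge\frac{q^{1-t}}2 .
\]
The last inequality uses
\[
\Eb_{P_1}(1-b_{H-1})\le\Eb_{P_1}\sqrt{\frac{P_0}{qP_1}}=\frac{(1-\gamma^2)^{m/2}}{\sqrt q}\le\frac12 .
\]
At the last step the adversary minimizes the probability of $o_H=0$. By \eqref{eq:phi}, any policy then earns at most $\phi(0)-4\Gamma=c-\Gamma$, conditionally on $a_1=\textsf{push}$.

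\emph{Step 7: testing.} Let $x$ be the probability that $\hat\pi$ starts with \textsf{reset}, and let $V^*$ be the optimal robust value. In $\theta_0$, choose a worst-case model for the policy that starts with \textsf{push} and then follows $\hat\pi$. This shows that the robust value of $\hat\pi$ is at most $xc+(1-x)V^*$. By Step 5, its gap is at least $x\Gamma$. In $\theta_1$ we have $V^*\ge c$, so by Step 6 the gap is at least $(1-x)\Gamma$.

By Step 3, $\Pr_{\theta_0}(x\ge1/2)+\Pr_{\theta_1}(x<1/2)\ge1/2$. On one of the models, the gap is therefore at least $\Gamma/2\ge\frac{\gamma}{96}N^{-(1-t)/2}$ with probability at least $1/4$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:aux}
(a) If $p,q\ge0$ have total mass at most $A$, then $\|p-q\|_1\le2\sqrt A\,\hel(p,q)$.

(b) Let $p,q$ be laws of a pair $(x,y)$. When $q(x)=0$, let $q(\cdot|x)$ be any nonnegative vector of mass at most one. Then
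\[
\Eb_p\|p(\cdot|x)-q(\cdot|x)\|_1\le2\|p-q\|_1,\qquad
\Eb_p\,\hel^2\big(p(\cdot|x),q(\cdot|x)\big)\le4\hel^2(p,q).
\]
\end{lemma}

\begin{proof}
Part (a) is Cauchy--Schwarz applied to $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$. For (b), the triangle inequality gives
\[
\sqrt{p(x)}\,\hel\big(p(\cdot|x),q(\cdot|x)\big)\le\hel\big(p(x,\cdot),q(x,\cdot)\big)+\big|\sqrt{p(x)}-\sqrt{q(x)}\big|\le2\hel\big(p(x,\cdot),q(x,\cdot)\big).
\]
Square and sum over $x$. The $\ell_1$ bound follows in the same way without square roots.
\end{proof}

\begin{lemma}\label{lem:extra}
Let $z$ be a vector-valued function on histories of length $h$, and let $\Eb_{\bar\tau}$ denote expectation over such a history $\bar\tau\sim\Db^\rho_{\theta^*}$. Put
\[
\Sigma=\Eb_{\bar\tau}[z(\bar\tau)z(\bar\tau)^\top],\qquad
K(\tau,\bar\tau)=z(\tau)^\top\Sigma^+z(\bar\tau),\qquad
n(\tau)=\big(\Eb_{\bar\tau}K(\tau,\bar\tau)^2\big)^{1/2}.
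\]
If a law $\nu$ satisfies $\Eb_\nu[zz^\top]\preceq C\Sigma$, then $z(\tau)=\Eb_{\bar\tau}[K(\tau,\bar\tau)z(\bar\tau)]$ whenever $\nu(\tau)>0$. Moreover, $\Eb_\nu n\le\sqrt{C\,\mathrm{rank}\,\Sigma}$.
\end{lemma}

\begin{proof}
If $\nu(\tau)>0$, then $z(\tau)$ lies in the range of $\Sigma$. So $z(\tau)=\Sigma\Sigma^+z(\tau)$, which is the stated identity. Also $n(\tau)^2=z(\tau)^\top\Sigma^+z(\tau)$, and therefore $\Eb_\nu n^2\le C\,\mathrm{tr}(\Sigma^+\Sigma)=C\,\mathrm{rank}\,\Sigma$.
\end{proof}

\end{document}
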